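# Diagonal Preconditioning Removes Dense Curvature from Muon

Claude

*Autonomous unpublished manuscript*

## Abstract

MALT places diagonal matrices on both sides of Muon's orthogonalization as a cheap substitute for dense preconditioners. We prove that, inside an orthogonalization, diagonal matrices can remove dense curvature completely. On least squares with an $m\times n$ parameter and $n\ge 2m$, the MALT update with a constant learning rate and a fixed period-four pattern of preconditioners converges quadratically. The constants are absolute, and the guarantee holds even if the Hessian changes arbitrarily at every step. For any bounded aspect ratio and a fixed Hessian, a constant number of steps reaches any prescribed accuracy. If linear combinations of directions are allowed, a constant number of MALT directions also solves $\min_X\|AXB-C\|_F^2$ with both factors dense and $X$ square of even order. In contrast, momentum-free Muon needs $\Omega(\kappa\log(1/\varepsilon))$ steps in the first setting. In the second it needs $\Omega(\sqrt\kappa\log(1/\varepsilon))$ steps under every learning-rate and momentum schedule, as does diagonal preconditioning without orthogonalization.

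## 1 Introduction

Muon [2] updates a weight matrix along the polar factor of its momentum. Wu, Dong, Sun and Ma [1] observe that it slows down on the regression problem

$$
f(X)=\tfrac12\|AXB-C\|_F^2,\qquad \nabla f(X)=P(X-X^\star)Q,\qquad P=A^\top A,\quad Q=BB^\top, \tag{1}
$$

as the condition number $\kappa$ of the Hessian grows. In their simulation, whitening with the dense factors $P$ and $Q$ removes the slowdown. Their optimizer MALT replaces these factors by diagonal matrices, on the grounds that preconditioning and orthogonalization are complementary.

Two questions remain. The convergence bound in [1] does not improve on that of Muon, so the complementarity is unproved. It is also unclear what a diagonal matrix can do about curvature that is not aligned with the axes. For example, no diagonal scaling improves the condition number of a $2\times2$ matrix with equal diagonal entries.

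We show that the two operations together can do what neither does alone. Our contributions are as follows.

- **Quadratic convergence.** Let $Q=I$ and $n\ge2m$. With a constant learning rate $\eta$, four MALT steps reduce an error of size $e\le\eta/50$ to at most $25e^2/\eta$, whatever $P$ is. The method has no optimizer state, and $P$ may change at every step (Theorem 1).
- **A constant number of steps for every bounded aspect ratio.** For fixed $P$ and $Q=I$, any accuracy is reached in a number of steps that depends only on the shape of $X$. Sixteen steps suffice for square matrices of even order (Theorem 2). An unknown diagonal $Q$ costs one more gradient.
- **Two dense factors.** For square matrices of even order, a constant number of MALT directions span the solution of (1) to any accuracy, with coefficients fixed in advance (Theorem 3).
- **Both ingredients are needed.** Muon has no rate independent of $\kappa$ and does not converge superlinearly. Muon and entrywise preconditioning each need a number of steps polynomial in $\kappa$ on problems that MALT solves in a constant number (Theorems 4 and 5).

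These results concern the MALT update rule with exact orthogonalization. We choose the diagonal matrices differently from the running averages in [1], and we make no empirical claims.

## 2 Related Work

**Muon on quadratics.** Lau, Long and Su [6] prove a linear rate that depends on the Hessian condition number. Ma, Huang, Chi and Chen [7] obtain condition-number-free linear rates on two problems where the dynamics decouple into scalar recursions. Gonon, Muşat and Boumal [8] show that Muon with a constant learning rate is confined to a lattice and generically fails to converge. We know of no earlier superlinear rate for a method of this type.

**Preconditioning.** Mousse [3], FISMO [4] and Newton–Muon [5] give Muon dense curvature factors. Optimal diagonal preconditioning [10] seeks one scaling that minimizes the condition number. Our preconditioners do not reduce the condition number at all. Long steps are known to accelerate gradient descent polynomially [15], and our method also uses them.

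**Most relevant work.** Shulgin, Laing, Orvieto and Richtárik [9] note that one polar step is exact, for every one-sided Hessian, when the error has orthogonal rows of equal length. We create this situation deliberately and use the first-order deviation from it. The uniform control of that deviation is a multiplicative perturbation bound of the kind proved by Li [13], which we reprove as Lemma 1. Du and Su [5] bound Muon from below through the row span of its iterates. Our Theorem 5 uses a related invariance together with Nesterov's tridiagonal quadratic [14].

## 3 Masked MALT

### 3.1 Motivation

Let $\operatorname{Orth}(W)=UV^\top$, where $W=U\Sigma V^\top$ is a thin SVD. As in [7], the result always has orthonormal rows or orthonormal columns. If $W$ is rank deficient, any such choice is allowed. Proposition 1 shows that this choice generically never arises.

Write $E=X-X^\star$ and take $Q=I$, so the gradient is $PE$. Split the columns into groups $a$ and $b$. Suppose that $E=[\eta O,\;E_b]$, where $OO^\top=I$ and $\eta$ is large. The gradient $G$ then has $(GG^\top)^{1/2}\approx\eta P$, and so

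$$
\eta\operatorname{Orth}(G)=\eta\,(GG^\top)^{-1/2}PE\approx[\eta O,\;E_b].
$$

This is the Newton step. The block $\eta O$ supplies $P$ to the normalization, which divides it out of the remaining columns. A diagonal preconditioner can create such a block by restricting one Muon step to the columns in $a$.

### 3.2 The Update

Without momentum, the MALT update is

$$
X_t=X_{t-1}-\eta_t\,L_t\operatorname{Orth}(L_tG_tR_t)R_t, \tag{2}
$$

where $G_t$ is the gradient at $X_{t-1}$ and $L_t,R_t$ are diagonal. A *mask* is a diagonal matrix with entries in $\{0,1\}$. For masks, (2) means that the selected submatrix of $G_t$ is orthogonalized and padded with zeros. The undamped norm grafting factor of [1] then equals one.

Let $a$ be the first $\lfloor n/2\rfloor$ columns and $b$ the rest, with masks $\Pi_a$ and $\Pi_b$.

> **Algorithm 1 (masked MALT).** Run (2) with $\eta_t=\eta$ and $L_t=I$, and let $R_t$ cycle through $\Pi_a,\ I,\ \Pi_b,\ I$. Report the iterate at the end of each cycle.

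Every second step is a plain Muon step. The other steps orthogonalize half of the gradient.

### 3.3 Relation to Existing Optimizers

**Relation to dense preconditioning.** The methods in [3, 4, 5] keep curvature in optimizer state. Algorithm 1 holds it for one step in half of the gradient. The Leon method of Jiang, Mhammedi, Mohri and Mokhtari [11] also orthogonalizes an augmented matrix, but its extra block is a stored preconditioner.

**Relation to blockwise Muon.** MuonBP [12] alternates blockwise and full orthogonalization to save communication. Here a related alternation changes the order of convergence.

## 4 Convergence Analysis of Masked MALT

Let $E_t=X_t-X^\star$.

**Assumption 1 (One-sided curvature).** $G_t=P_t(E_{t-1}+\Xi_t)$, where $P_t$ is symmetric positive definite and $\|\Xi_t\|_F\le\zeta$. Both $P_t$ and $\Xi_t$ may depend arbitrarily on the past.

The assumption covers three cases.

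- Problem (1) with $Q=I$, where $\zeta=0$.
- Minibatch least squares with full-rank batches. Here $P_t$ is the batch covariance and $-\Xi_t$ is the error of the batch's own least-squares solution.
- Losses $\sum_i\phi_i(\|(X-X^\star)^\top x_i\|^2)$, where $\phi_i'>0$ and the $x_i$ span $\mathbb R^m$. These include nonconvex robust losses on consistent data, and again $\zeta=0$.

**Theorem 1.** *Let $n\ge2m$ and let Assumption 1 hold. If $\|E_0\|_F,\zeta\le\eta/50$, then Algorithm 1 satisfies*

$$
\|E_4\|_F\le\frac{25\|E_0\|_F^2}{\eta}+10\zeta. \tag{3}
$$

*This bound uses the assumption only at steps 2 and 4. If $\eta\ge100\|E_0\|_F$ and $\eta\ge2000\zeta$, then for all $j\ge0$,*

$$
\|E_{4j}\|_F\le\max\left\{\frac{\eta}{50}\left(\frac{50\|E_0\|_F}{\eta}\right)^{2^j},\;20\zeta\right\}.
$$

Without noise, a constant learning rate therefore gives relative error $\varepsilon$ in $O(\log\log(1/\varepsilon))$ steps. A large enough learning rate gives it in four. Neither the dimension nor any property of $P_t$ enters the bound. The odd iterates stay at distance about $\eta\sqrt m$ from $X^\star$.

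Row masks remove the restriction on the shape.

**Theorem 2.** *Let $n\ge2$ and $k=\lceil m/\lfloor n/2\rfloor\rceil$. For all $\kappa\ge1$ and $\rho,\varepsilon>0$ there is a sequence of masks and positive learning rates of length $T=2(3^k-1)$, depending only on $m,n,\kappa,\rho,\varepsilon$, with the following property. If $G_t=PE_{t-1}$, where $P\succ0$ has condition number at most $\kappa$, and $\|E_0\|_F\le\rho$, then (2) gives $\|E_T\|_F\le\varepsilon$.*

The condition number and the accuracy affect the size of the steps but not their number.

Both theorems extend to (1) with an unknown diagonal $Q=\operatorname{Diag}(d)$. Displacing $X$ by $x\mathbf 1^\top$, with $x\ne0$, changes the gradient by $Px\,d^\top$. The column norms of this change give $d$ up to scale. Multiplying each column mask by $Q^{-1/2}$ then gives the case $Q=I$ in the variable $XQ^{1/2}$. By transposition, the dense factor may be on either side.

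For two dense factors we allow linear combinations, as is usual in oracle complexity. Step $t$ of a *span program* takes a linear combination $Z_t$ of the earlier directions and forms

$$
M_t=\alpha_t\nabla f(X_0)+\big(\nabla f(X_0+Z_t)-\nabla f(X_0)\big),\qquad D_t=L_t\operatorname{Orth}(L_tM_tR_t)R_t .
$$

The output is $X_0$ plus a linear combination of the $D_t$. All real coefficients and all nonnegative diagonal matrices $L_t,R_t$ are fixed in advance.

**Theorem 3.** *There is an absolute constant $N$ with the following property. Let $m=n$ be even. Draw an instance of (1) from any distribution under which $P,Q\succ0$ and $E_0$ has a density given $(P,Q)$. For all $\varepsilon,\delta>0$, some span program with at most $N$ steps outputs $X$ with $\Pr(\|X-X^\star\|_F>\varepsilon)\le\delta$.*

The program is a fixed construction with a few small parameters, and only their sizes depend on the distribution and on $\varepsilon,\delta$.

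The last statement of this section shows that neither rank deficiency nor exact zeros are essential.

**Proposition 1.** *Let $G_t=PE_{t-1}$ with $P\succ0$, and fix finitely many masks and learning rates. For almost every $E_0$, every block orthogonalized in (2) has full rank. For such $E_0$, if the zero diagonal entries of the masks are replaced by $\tau>0$, the iterates converge to the masked iterates as $\tau\downarrow0$.*

## 5 Lower Bounds

Muon is the iteration

$$
M_t=\mu_tM_{t-1}+(1-\mu_t)G_t,\qquad X_t=X_{t-1}-\eta_t\operatorname{Orth}(M_t),\qquad M_0=0 .
$$

A *schedule* is any sequence of $\eta_t\in\mathbb R$ and $\mu_t\in[0,1)$ fixed in advance. It may depend on $\kappa$ and on the target accuracy.

**Theorem 4.** *Let $2\le m\le n$ and $G_t=P_tE_{t-1}$. Fix a schedule and a horizon $T$.*

*(a) Let $\mu_t=0$ and $\kappa>2$. For almost every $E_0$, with singular values $\sigma_1\ge\dots\ge\sigma_m$, there are $P_1,\dots,P_T\succ0$ of condition number at most $\kappa$ such that*

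$$
\|E_T\|_F^2\ge(1-2/\kappa)^{2T}\sum_{i\le m/2}(\sigma_i-\sigma_{m+1-i})^2 .
$$

*(b) Let $P_t=\operatorname{Diag}(1,\delta,\dots,\delta^{m-1})$. Write $E_0=\Lambda O$, with $\Lambda$ lower triangular with positive diagonal and $OO^\top=I$. For almost every $E_0$,*

$$
\lim_{\delta\downarrow0}\|E_T\|_F^2\ge\sum_{i>j}\Lambda_{ij}^2 .
$$

*(c) Let $P_t=I$ and $E_0=sE$, where $E$ has full rank and spectral norm one, and $s$ is uniform on $[1,2]$. Then $\Pr(\|E_T\|_F\le\varepsilon)\le2^{T+1}\varepsilon$.*

For large Gaussian $E_0$ with $n=2m$, the sums in (a) and (b) are constant fractions of $\|E_0\|_F^2$. So in the setting of Theorem 1, momentum-free Muon needs $\Omega(\kappa\log(1/\varepsilon))$ steps. Even with momentum and a fixed Hessian, no schedule has a rate uniform in $P$, and none converges superlinearly.

**Theorem 5.** *Let $m-n+1\ge2T$, $\kappa>1$ and $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For every schedule there are $P\succ0$ of condition number at most $\kappa$ and a nonempty open set of minimizers $X^\star$ on which Muon, with $G_t=PE_{t-1}$ and $X_0=0$, has*

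$$
\|E_T\|_F>\tfrac12\,q^T\|E_0\|_F .
$$

*The same holds for $X_t=X_{t-1}-W_t\odot M_t$ with any prescribed entrywise weights $W_t$, and hence for diagonal preconditioning without orthogonalization.*

Take $m=2n$ with $n$ even. Each ingredient alone then needs $\Omega(\min\{n,\sqrt\kappa\log(1/\varepsilon)\})$ steps for $\varepsilon\le1/4$, while Theorem 2 needs 160. The hard set is open, so by Proposition 1 the separation does not depend on how rank-deficient matrices are treated.

## 6 Conclusion

Diagonal preconditioning and orthogonalization are provably complementary. Together they carry out Newton's method for dense curvature, which neither does alone.

The results count gradient evaluations in exact arithmetic. The matrices being orthogonalized inherit the conditioning of $P$, so accurate Newton–Schulz evaluation still needs a number of inner iterations logarithmic in $\kappa$. The learning rates are large, and the constant in Theorem 2 is exponential in the aspect ratio. It remains open whether the plain recursion (2), without linear combinations, can handle two dense factors.

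## References

[1] T. Wu, H. Dong, Y. Sun, Z. Ma. MALT: Lightweight curvature-aware Muon via diagonal preconditioning. arXiv:2608.05088, 2026.

[2] K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

[3] Y. Zhang et al. Mousse: Rectifying the geometry of Muon with curvature-aware preconditioning. arXiv:2603.09697, 2026.

[4] C. Xu, W. Yan, Y.-J. A. Zhang. FISMO: Fisher-structured momentum-orthogonalized optimizer. arXiv:2601.21750, 2026.

[5] Z. Du, W. Su. The Newton–Muon optimizer. arXiv:2604.01472, 2026.

[6] T. T.-K. Lau, Q. Long, W. Su. PolarGrad: A class of matrix-gradient optimizers from a unifying preconditioning perspective. arXiv:2505.21799, 2025.

[7] J. Ma, Y. Huang, Y. Chi, Y. Chen. Preconditioning benefits of spectral orthogonalization in Muon. arXiv:2601.13474, 2026.

[8] A. Gonon, A.-A. Muşat, N. Boumal. Insights on Muon from simple quadratics. arXiv:2602.11948, 2026.

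[9] E. Shulgin, S. Laing, A. Orvieto, P. Richtárik. A quadratic lens on Muon's polar update: Benefits, pitfalls, and the role of Newton–Schulz. arXiv:2610.30280, 2026.

[10] A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, K. Tian. Structured semidefinite programming for recovering structured preconditioners. arXiv:2310.18265, 2023.

[11] R. Jiang, Z. Mhammedi, M. Mohri, A. Mokhtari. Adaptive matrix online learning through smoothing with guarantees for nonsmooth nonconvex optimization. arXiv:2602.08232, 2026.

[12] A. Khaled et al. MuonBP: Faster Muon via block-periodic orthogonalization. Preprint, 2025.

[13] R.-C. Li. Relative perturbation bounds for the unitary polar factor. *BIT* 37, 1997.

[14] Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

[15] J. Altschuler, P. Parrilo. Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule. *Journal of the ACM*, 2025.

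## Appendix A: Proof of Theorem 1

Rescale so that $\eta=1$. Put $e=\|E_0\|_F$ and $g=e+\zeta\le1/25$.

Since $|a|\ge m$, the first step gives $E_1=E_0-[O,0]$ with $OO^\top=I$, whatever $G_1$ is. Put $F=E_0+\Xi_2$ and $W=[O,0]-F$. Then $G_2=-P_2W$, and so

$$
E_2=E_1+\operatorname{Orth}(P_2W)=Z-\Xi_2,\qquad Z:=\operatorname{Orth}(P_2W)-W .
$$

Lemma 2 below applies with $c\le2g+g^2\le2.04g$. It gives $\|Z\|_F\le3.06g$ and $\|Z_b\|_F\le3.06g^2$.

Steps 3 and 4 repeat this with $a$ and $b$ exchanged and with $F'=Z-\Xi_2+\Xi_4$. The corresponding constant is

$$
c'\le2(3.06g^2+2\zeta)+(3.06g+2\zeta)^2\le15.5g^2+4.57\zeta\le15.5e^2+5.5\zeta<\tfrac14,
$$

where we used $g^2\le e^2+0.06\zeta$. Hence $\|E_4\|_F\le1.5c'+\zeta\le25e^2+10\zeta$, which is (3).

For the second claim, put $s_j=50\|E_{4j}\|_F/\eta$ and $z=1000\zeta/\eta$, so that $s_0,z\le1/2$. While $s_j\le1$, inequality (3) gives $s_{j+1}\le(s_j^2+z)/2\le\max\{s_j^2,z\}$. By induction, $s_j\le\max\{s_0^{2^j},z\}$. ∎

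**Lemma 1.** *Let $P\succ0$, let $S$ be invertible, and put $V=\operatorname{Orth}(PS)$. Then*

$$
\|V-I\|_F^2\le\|S-I\|_F^2+\|S^{-1}-I\|_F^2 .
$$

*Proof.* Write $PS=HV$ with $H\succ0$. Then $P=HVS^{-1}$ and $H=H^\top=VS^\top P$. Therefore

$$
H(V-I)+(V-I)P=H\cdot V(I-S^{-1})+V(I-S^\top)\cdot P .
$$

Use orthonormal eigenvectors of $H$ on the left and of $P$ on the right. In these bases, each entry of $V-I$ is a convex combination of the corresponding entries of $V(I-S^{-1})$ and $V(I-S^\top)$. Square and sum. ∎

**Lemma 2.** *Let $P\succ0$, $OO^\top=I$, $F=[F_a,F_b]$ and $W=[O,0]-F$. Suppose $c:=2\|F_a\|_F+\|F\|_F^2\le1/4$. Then $Z=\operatorname{Orth}(PW)-W$ satisfies $\|Z\|_F\le1.5c$ and $\|Z_b\|_F\le1.5c\|F_b\|_F$.*

*Proof.* We have $WW^\top-I=FF^\top-OF_a^\top-F_aO^\top$, whose Frobenius norm is at most $c$. For $|x|\le1/4$,

$$
|(1+x)^{1/2}-1|\le0.54|x|,\qquad|(1+x)^{-1/2}-1|\le0.62|x| .
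$$

So $S=(WW^\top)^{1/2}$ satisfies $\|S-I\|_F\le0.54c$ and $\|S^{-1}-I\|_F\le0.62c$. By Lemma 1, $V=\operatorname{Orth}(PS)$ satisfies $\|V-I\|_F\le0.83c$.

The matrix $S^{-1}W$ has orthonormal rows, so $\operatorname{Orth}(PW)=VS^{-1}W$. Thus $Z=(V-S)S^{-1}W$ has norm at most $1.37c$. Also $Z_b=-(VS^{-1}-I)F_b$, and $\|VS^{-1}-I\|_F\le1.45c$. ∎

## Appendix B: Proofs of Theorem 2 and Proposition 1

**Proof of Theorem 2.** Put $w=\lfloor n/2\rfloor$ and induct on $k$. The case $k=1$ follows from (3).

For $k>1$, let $u$ be the first $(k-1)w$ rows and $v$ the remaining rows, so $|v|\le w$. The update is unchanged by scaling $P$, so assume $I\preceq P\preceq\kappa I$. Define

$$
\Theta=P_{uu}^{-1}P_{uv},\qquad\Gamma=P_{vv}-P_{vu}\Theta,\qquad Y=E_u+\Theta E_v .
$$

Then $\Gamma\succeq I$, and both $\Theta$ and $\Gamma^{-1}P_{vu}$ have spectral norm at most $\kappa$. The two row blocks of the gradient are

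$$
G_u=P_{uu}Y,\qquad G_v=\Gamma\,(E_v+\Gamma^{-1}P_{vu}Y). \tag{4}
$$

Choose

$$
\varepsilon'=\frac{\varepsilon}{2(1+\kappa)},\qquad\eta=50\max\{\rho,\rho^2/\varepsilon'\},\qquad\zeta=\min\{\varepsilon'/20,\eta/50\},
$$

and put $\rho'=(1+\kappa)\rho+\zeta+2\kappa\eta\sqrt w$.

Steps on the rows $u$ leave $E_v$ fixed. By (4), they act on $Y$ as on the error of a problem with Hessian $P_{uu}$. By induction there is a schedule $\mathsf S$ on these rows that takes $\|Y\|_F\le\rho'$ to $\|Y\|_F\le\zeta/\kappa$.

Let $\mathsf A_1,\dots,\mathsf A_4$ be the four steps of Algorithm 1 on the rows $v$, with learning rate $\eta$. Run

$$
\mathsf A_1,\ \mathsf S,\ \mathsf A_2,\ \mathsf A_3,\ \mathsf S,\ \mathsf A_4,\ \mathsf S .
$$

Each $\mathsf A_i$ changes $Y$ by at most $\kappa\eta\sqrt w$, so every call to $\mathsf S$ starts with $\|Y\|_F\le\rho'$. By (4), Assumption 1 holds at $\mathsf A_2$ and $\mathsf A_4$ with curvature $\Gamma$ and noise level $\zeta$.

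Inequality (3) now gives $\|E_v\|_F\le\varepsilon'$ at the end. Hence $\|E\|_F\le\|Y\|_F+(1+\kappa)\|E_v\|_F\le\varepsilon$. The lengths satisfy $T_k=3T_{k-1}+4$ and $T_1=4$, so $T_k=2(3^k-1)$. ∎

**Proof of Proposition 1.** One step is a map $E\mapsto E-\eta D(E)$. It is smooth on the open set where the selected block of $PE$ has full rank, and the complement of this set is null.

The map $D$ is homogeneous of degree zero. So the Jacobian determinant of the step at $sE$ is $\det(I-\eta D'(E)/s)$, which vanishes for only finitely many $s>0$. The step is therefore a local diffeomorphism almost everywhere, and preimages of null sets are null. Induction on the number of steps proves the first claim.

For the second claim, $\operatorname{Orth}(W)$ maximizes $\langle W,\cdot\rangle$ over the spectral unit ball. As $\tau\downarrow0$, any limit point of the orthogonalized matrices maximizes the masked objective. Its selected block is then the unique polar factor of the selected full-rank block. Multiplication by $L_t$ and $R_t$ removes the other blocks in the limit. Induct on $t$. ∎

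## Appendix C: Proof of Theorem 3

Let $n=2r$. Split the rows into $u,v$ and the columns into $a,b$, all of size $r$. Write $\mathcal H(Z)=PZQ$ and $G^0=\mathcal H(E_0)$.

Call a random matrix $Z$ *attainable* if it is a limit in probability of linear combinations of the directions of span programs whose length is bounded by an absolute constant. For attainable $Z$ and a constant $\alpha$, call $\alpha G^0+\mathcal H(Z)$ *readable*. We use three closure properties.

- Linear combinations of attainable matrices are attainable.
- So are limits in probability, if the bound on the length is the same along the sequence.
- By continuity, a MALT direction computed from a readable matrix is attainable if the orthogonalized block has full rank.

When a limit is taken, the rank conditions need only hold with probability tending to one. Each statement below also holds with $u,v$ or $a,b$ exchanged. For a subspace $U$ of row vectors we use the identity $(UQ)^\perp Q=U^\perp$.

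We must show that $E_0$ is attainable.

**Step 1: orthogonal complements.** *Let $M$ be readable and invertible. Put $K=M_vM_u^{+}$, where $M_u^+$ is the pseudoinverse, and $O_v=\operatorname{Orth}(M_v-KM_u)$. Then $\binom{-K^\top}{I}O_v$ is attainable, and its row space is $\operatorname{row}(M_u)^\perp$.*

Write $M_u=H_uO_u$ and $M_v-KM_u=H_vO_v$ in polar form. The rows of $M_v-KM_u$ are orthogonal to those of $M_u$, so $\binom{O_u}{O_v}$ is orthogonal. Put

$$
L=\operatorname{Diag}(I,\tau I),\qquad H=\operatorname{Diag}(H_u,\tau H_v),\qquad\Omega=\exp\begin{pmatrix}0&-\tau K^\top\\ \tau K&0\end{pmatrix}.
$$

Then $LM=\begin{pmatrix}I&0\\ \tau K&I\end{pmatrix}H\binom{O_u}{O_v}$, and

$$
\Omega^\top\begin{pmatrix}I&0\\ \tau K&I\end{pmatrix}H=\begin{pmatrix}H_u+O(\tau^2)&O(\tau^2)\\ O(\tau^3)&\tau H_v+O(\tau^3)\end{pmatrix}=H\,(I+O(\tau^2)).
$$

By Lemma 1, $\operatorname{Orth}(LM)=\Omega\binom{O_u}{O_v}+O(\tau^2)$. Hence

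$$
\frac1\tau\left[L\operatorname{Orth}(LM)-\binom{O_u}{0}\right]\longrightarrow\binom{-K^\top}{I}O_v\qquad(\tau\downarrow0).
$$

Both terms in the bracket are MALT directions.

**Step 2: a readable matrix with a given row space.** Let $Z$ be attainable and supported on the rows $v$, with row space $U^\perp$ of dimension $r$. Let $\Pi_U$ be the orthogonal projector onto $(U^\perp Q)^\perp$, and put

$$
J=P_{uv}P_{vv}^{-1},\qquad\Psi(U)=(G^0_u-JG^0_v)\,\Pi_U .
$$

Suppose that $\Psi(U)$ has rank $r$. Apply Step 1, with $u,v$ exchanged, to $M=\mathcal H(Z)+\sigma G^0$. Since $\mathcal H(Z)_u=J\mathcal H(Z)_v$, the component of $M_u$ orthogonal to $\operatorname{row}(M_v)$ equals $\sigma(\Psi(U)+o(1))$. So $M$ is invertible for small $\sigma$, and letting $\sigma\downarrow0$ shows that $\binom{I}{-J^\top}\operatorname{Orth}(\Psi(U))$ is attainable.

Its image under $\mathcal H$ vanishes on the rows $v$. On the rows $u$ it equals

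$$
Y(U)=(P_{uu}-JP_{vu})\operatorname{Orth}(\Psi(U))\,Q .
$$

The matrix $Y(U)$ has row space $U$. It depends on $Z$ only through $U$, and it does so continuously.

Let $U_a$ be the coordinate subspace of the columns $a$. Because $G^0$ has a density given $(P,Q)$, the matrix $\Psi(U_a)$ has rank $r$ almost surely. Take for $Z$ the masked direction of $G^0$ on the block $(v,b)$. We obtain a readable matrix $S^{ua}$ that is supported on the block $(u,a)$ and invertible there. Let $O^{ua}$ be the polar factor of that block. Padded with zeros, it is attainable. The other three blocks are treated in the same way.

**Step 3: division by the curvature.** *Let $\bar M$ and $G$ be readable, with*

$$
\bar M_u=\Gamma[O^{ua},0]Q,\qquad\bar M_v=K\bar M_u,\qquad G_u=\Gamma FQ,
$$

*where $\Gamma$ is invertible and $K$ is either $0$ or $P_{vu}P_{uu}^{-1}$. Then the matrix equal to $F_b$ on the block $(u,b)$ and to zero elsewhere is attainable.*

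Put $M=\bar M+\sqrt\lambda\,S^{vb}+\lambda G$ and $U=\operatorname{row}([O^{ua},0]+\lambda F)$, and let $\lambda\downarrow0$. Then $U\to U_a$ and $\operatorname{row}(M_u)=UQ$.

The matrix with row blocks $M_u$ and $(M_v-KM_u)/\sqrt\lambda$ tends to an invertible block triangular matrix. So $M$ is invertible for small $\lambda$. Step 1 gives an attainable matrix $\binom{-K_\lambda^\top}{I}O_v$, where $K_\lambda\to K$ and $\operatorname{row}(O_v)=(UQ)^\perp$.

On the rows $v$, its image under $\mathcal H$ is $(P_{vv}-P_{vu}K_\lambda^\top)O_vQ$. The first factor tends to $P_{vv}$ or to a Schur complement of $P$, and so is invertible. These rows therefore span $U^\perp$. Orthogonalizing them gives a matrix $Z$ as required in Step 2.

Thus $Y=Y(U)$, padded with zeros, is readable. Its row space is $U$, so

$$
Y=Y_a[I,\Phi],\qquad\Phi=\lambda(O^{ua}+\lambda F_a)^{-1}F_b .
$$

By continuity, $Y_a$ tends to the invertible block of $S^{ua}$, and $\operatorname{Orth}(Y_a)\to O^{ua}$. With $\Sigma=(I+\Phi\Phi^\top)^{1/2}=I+O(\lambda^2)$,

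$$
\operatorname{Orth}(Y)=\operatorname{Orth}(Y_a\Sigma)\,\Sigma^{-1}[I,\Phi]=\operatorname{Orth}(Y_a)[I,\Phi]+O(\lambda^2).
$$

Hence $\lambda^{-1}\big(\operatorname{Orth}(Y)-[\operatorname{Orth}(Y_a),0]\big)\to[0,F_b]$. Both terms are masked directions.

**Step 4: block elimination.** Let $G$ be readable. Apply Step 3 with $\bar M$ the image under $\mathcal H$ of the padded $O^{ua}$, so that $\Gamma=P_{uu}$ and $K=P_{vu}P_{uu}^{-1}$. Repeat with $a,b$ exchanged and add the results. This shows that

$$
\mathcal R(G)=\binom{P_{uu}^{-1}G_uQ^{-1}}{0}
$$

is attainable.

If $G=\mathcal H(Z)$, then $G-\mathcal H(\mathcal R(G))$ vanishes on the rows $u$. On the rows $v$ it equals $\Gamma'Z_vQ$, where $\Gamma'=P_{vv}-P_{vu}P_{uu}^{-1}P_{uv}$. Use this with $Z=E_0$ and with $Z$ equal to the padded $O^{va}$ and $O^{vb}$.

Step 3, with $u,v$ exchanged and $K=0$, now shows that $Z'=\binom{0}{(E_0)_v}$ is attainable. Finally,

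$$
E_0=Z'+\mathcal R\big(G^0-\mathcal H(Z')\big).
$$

The number of operations used is independent of $n$ and of the distribution. ∎

## Appendix D: Proofs of Theorems 4 and 5

When $P$ is fixed, $M_t=P\sum_{s<t}c_{ts}E_s$. The weights depend only on the schedule, and $c_t:=\sum_sc_{ts}>0$.

**Proof of Theorem 4(a).** Work in the singular bases of $E_0$, and pair index $i$ with $m+1-i$. Take $P_t$ block diagonal over these pairs, so that $E_t$ stays block diagonal while it has full rank. If $m$ is odd, the middle entry moves by $\pm\eta_t$ and avoids zero for almost every $E_0$.

Identify $\mathbb R^2$ with $\mathbb C$, and write a block of $E_t$ as $x\mapsto zx+w\bar x$. Its squared Frobenius norm is $2|z|^2+2|w|^2$, and it is invertible when $|z|\ne|w|$. Initially $z$ and $w$ are half the sum and half the difference of the two singular values.

Let the block of $P_t$ be $y\mapsto y+p\bar y$, whose eigenvalues are $1\pm|p|$. The gradient block is

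$$
x\mapsto(z+p\bar w)x+(w+p\bar z)\bar x .
$$

Suppose $|z|>|w|>0$. The gradient block then has positive determinant, and its polar factor is multiplication by $(z+p\bar w)/|z+p\bar w|$. So the step changes only $z$.

Choose $p$ with $|p|=\theta<1$ such that $p\bar w$ is perpendicular to $z+p\bar w$. This is possible because $\theta|w|<|z|$. The new value $z'$ satisfies

$$
|z'|^2=\theta^2|w|^2+\left(\sqrt{|z|^2-\theta^2|w|^2}-\eta_t\right)^2 .
$$

For $\eta_t\ne0$ this is strictly monotone in $\theta$, and for $\eta_t=0$ it equals $|z|^2$. We can therefore pick $\theta\in[1-2/\kappa,\,(\kappa-1)/(\kappa+1)]$ with $|z'|\ne|w|$. The case $|w|>|z|$ is symmetric.

Thus $P_t$ has condition number at most $\kappa$, and each step leaves $\min\{|z|,|w|\}$ at least $1-2/\kappa$ times its previous value. The squared norm of the block is at least $4\min\{|z|,|w|\}^2$. Summing over the blocks proves the claim. ∎

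**Proof of Theorem 4(b).** Write $P_\delta$ for the Hessian. Suppose $W_\delta\to W$ with $W$ of full row rank. Put $O_\delta=\operatorname{Orth}(P_\delta W_\delta)$ and $N_\delta=W_\delta O_\delta^\top$, so that $W_\delta=N_\delta O_\delta$.

The matrix $P_\delta N_\delta$ is symmetric positive definite. So $(N_\delta)_{ii}>0$, and $(N_\delta)_{ij}=\delta^{j-i}(N_\delta)_{ji}\to0$ for $i<j$. By uniqueness of the LQ factorization, $O_\delta$ converges to the orthonormal factor of $W$.

We claim that $E_t\to(\Lambda-\Delta_t)O$, where $\Delta_t$ is diagonal with entries of the form $\sum_{s\le t}\pm\eta_s$. If this holds before time $t$, then

$$
P_\delta^{-1}M_t\to\Big(c_t\Lambda-\sum_sc_{ts}\Delta_s\Big)O .
$$

The triangular factor has nonzero diagonal unless some $\Lambda_{ii}$ lies in a finite set determined by the schedule. So $\operatorname{Orth}(M_t)$ converges to a diagonal sign matrix times $O$, which proves the claim. The entries of $\Lambda$ below the diagonal are never changed. ∎

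**Proof of Theorem 4(c).** This is the lattice argument of [8]. Almost surely, every $M_t$ has full rank and is diagonal in the singular bases of $E$. Each step then changes the leading diagonal entry, initially $s$, by $\pm\eta_t$. So $\|E_T\|_F\le\varepsilon$ forces $s$ to lie within $\varepsilon$ of one of $2^T$ fixed numbers. ∎

**Proof of Theorem 5.** Let $\ell=m-n+1$. Let $\mathsf T$ be the $\ell\times\ell$ tridiagonal matrix with off-diagonal entries $-1$ and diagonal entries $2$, except that the last diagonal entry is $2-q$. Put

$$
P'=I+\tfrac{\kappa-1}{4}\mathsf T,\qquad z=(1,q,\dots,q^{\ell-1})^\top .
$$

Then $I\preceq P'\preceq\kappa I$. Since $q+q^{-1}=2+4/(\kappa-1)$, the vector $P'z$ is a multiple of $e_1$.

Take $P=I_{n-1}\oplus P'$ and $X^\star=\alpha I_{n-1}\oplus z$, where $\alpha>0$ and $(n-1)\alpha^2<\|z\|^2$. We claim that, for all but finitely many $\alpha$,

$$
X_t=\alpha_tI_{n-1}\oplus x_t,\qquad x_t\in\operatorname{span}(e_1,\dots,e_t),
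$$

where $\alpha_t$ is a signed sum of learning rates.

If this holds before time $t\le T$, then $M_t$ has the same block form. Its first block is nonzero outside a finite set of $\alpha$. Its second block is $P'(\sum_sc_{ts}x_s-c_tz)$, which lies in $\operatorname{span}(e_1,\dots,e_t)$. That block is nonzero because the last coordinate of $z$ is nonzero and that of each $x_s$ is zero. So $M_t$ has full rank, and orthogonalization normalizes each block. This proves the claim. Entrywise rescaling preserves the same support in the last column.

In both cases, since $\ell\ge2T$,

$$
\|E_T\|_F^2\ge\sum_{i>T}z_i^2\ge\tfrac12q^{2T}\|z\|^2>\tfrac14q^{2T}\|E_0\|_F^2 .
$$

Every orthogonalized matrix has full rank, so $E_T$ depends continuously on $X^\star$. The strict inequality therefore holds on a neighborhood of $X^\star$. ∎
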